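# How Rarely Must Air MCMC Adapt?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Adapted Increasingly Rarely (Air) MCMC algorithm may change its kernel only after prescribed lags $n_1,n_2,\dots$. We determine which lags make every adaptation rule valid when only two things are known: the dimension $p$ of the tuning parameter, and a bound $e^{-r(n)}$ on the mixing coefficients of the stationary non-adaptive chains. The answer depends on
$$\Lambda=\liminf_{k\to\infty}\ \frac p2\cdot\frac{\log n_1+\dots+\log n_k}{r(n_k)} .$$
If $\Lambda<1$, then under any rule the states at the adaptation times are eventually independent exact draws from the target. The Strong Law of Large Numbers follows, and so does a Central Limit Theorem. No drift, minorisation, reversibility, containment or diminishing adaptation is assumed. If $\Lambda>1$, there are a smooth family of kernels and a rule for which even the Weak Law fails. For geometrically mixing kernels the lags $k^\beta$ are safe exactly when $\beta>1$, and at the polynomial rate $n^{-a}$ the critical number of parameters is $2a$. At geometric and stretched exponential rates, reversibility lowers the critical exponent $\beta$ by exactly one.

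## 1 Introduction

Let $\pi$ be a probability distribution on a space $\mathcal X$, and let $\{P_\gamma\}_{\gamma\in\Gamma}$ be Markov kernels that leave it invariant. Markov chain Monte Carlo approximates $\pi(f)=\int f\,d\pi$ by
$$\hat\pi_N(f)=\frac1N\sum_{n=0}^{N-1}f(X_n),$$
and an adaptive algorithm uses the same trajectory to choose $\gamma$. Chimisov, Łatuszyński and Roberts [7] proposed to allow this choice only at the times $N_0=0$ and $N_k=n_1+\dots+n_k$, with lags $n_k\to\infty$.

> **Algorithm 1 (AirMCMC [7]).** For $k=1,2,\dots$:
> 1. choose $\theta_k\in\Gamma$ by any rule, using everything observed up to time $N_{k-1}$;
> 2. starting from $X_{N_{k-1}}$, make $n_k$ steps with the kernel $P_{\theta_k}$. These steps form *epoch* $k$.

For $n_k\asymp k^\beta$ they proved the Weak and Strong Laws of Large Numbers (WLLN, SLLN) and a Central Limit Theorem (CLT). They left the optimal choice of $\{n_k\}$ open and suggested that information theory might provide it.

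In their theory, stability does not come from the lags. It comes from a drift function shared by all kernels, or else from forbidding adaptation outside a fixed set. This leaves a basic question. If each kernel mixes well on its own, is it enough to adapt rarely, and how rarely?

We answer it with a sharp threshold. Choosing $p$ parameters for an epoch of length $n$ can multiply the probability of an event by about $n^{p/2}$. After $k$ epochs the logarithm of the accumulated factor is
$$I_k=\frac p2\sum_{j=1}^k\log n_j. \tag{1}$$
On the other side, a non-adaptive chain started at a typical point fails to mix in $n_k$ steps with probability at most of order $e^{-r(n_k)}$. We show that every rule is valid if $r(n_k)$ exceeds $I_k$ by a fixed factor infinitely often. If instead $I_k$ eventually exceeds $r(n_k)$ by a fixed factor, a rule can trap the sampler for ever. The constant $p/2$ is exact, and it is the constant in the minimax redundancy of universal coding.

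Section 2 gives two examples. Section 3 states the results and Section 4 relates them to earlier work. Section 5 applies them to Gibbs and Metropolis samplers, and Section 6 discusses what remains open. The proofs are in Section 7 and the appendices.

## 2 Motivating Examples

Write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. We measure the quality of the fixed kernels by
$$d(n)=\sup_{\gamma\in\Gamma}\int\|P_\gamma^n(x,\cdot)-\pi\|\,\pi(dx),$$
the largest absolute regularity coefficient of the stationary chains.

### 2.1 What one adaptation can do

Let $\pi$ be uniform on the torus $\mathbb T^p=(\mathbb R/\mathbb Z)^p$. For $\gamma\in\mathbb R^p$, let $\rho(x,\gamma)\le1/2$ be the sup-norm distance from $x$ to $\gamma$ mod $1$. Let $P_\gamma$ jump from $x$ to $y$ with density $\rho(x,\gamma)^2\rho(y,\gamma)^2$, and otherwise hold.

For fixed $\gamma$, the stationary chain stays put for $n$ steps with probability $\int(1-c\rho(x,\gamma)^2)^n\,dx\asymp n^{-p/2}$. If $\gamma=X_0$ is chosen after seeing $X_0$, the probability is one. A single adaptation has gained a factor of order $n^{p/2}$.

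### 2.2 What many adaptations can do

Let $\mathcal X=\{1,2,\dots\}$, $\pi(j)=2^{-j}$ and $\Gamma=\{0,1\}$. Fix $\beta>0$ and $\eta\in(0,1)$. Call the edge $\{j,j+1\}$ *strong* if $j\equiv\gamma\pmod2$, and *weak* otherwise. Put $w_j=j^{-\beta}/4$ on strong edges and $w_j=\eta j^{-\beta}/4$ on weak ones. Let
$$P_\gamma(j+1,j)=w_j,\qquad P_\gamma(j,j+1)=w_j/2,$$
with the remaining mass on the diagonal. Both kernels are reversible. This is a relative of the staircase example in [21].

**Proposition 1.** *These kernels satisfy $d(n)\le C\exp(-cn^{1/(1+\beta)})$. Let $n_k\asymp k^\beta$, $X_0\sim\pi$ and $\theta_k\equiv X_{N_{k-1}}\pmod 2$. If $\eta$ is small enough, then with positive probability the state $1$ is visited only finitely often.*

The proof is in Appendix A. So no polynomial lag sequence is safe for all families that mix faster than every polynomial.

## 3 Theory of Safe Lags

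The spaces $\mathcal X$ and $\Gamma$ are standard Borel, $(\gamma,x)\mapsto P_\gamma(x,\cdot)$ is measurable, and $\pi P_\gamma=\pi$. An *Air process* is a process $(X_n)$ adapted to a filtration $(\mathcal F_n)$, together with $\mathcal F_{N_{k-1}}$-measurable parameters $\theta_k$, such that
$$\mathbb P(X_{n+1}\in\cdot\mid\mathcal F_n)=P_{\theta(n)}(X_n,\cdot),\qquad \theta(n):=\theta_k\ \text{ for }N_{k-1}\le n<N_k.$$
The rule may be randomised, discontinuous and dependent on the whole past.

Let $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$, so that $H^2/2\le\|\mu-\nu\|\le H$.

**Assumption 1 (Dimension).** There are $p>0$ and $A\ge1$ with the following property. For each $\delta\in(0,1]$ there is a set $\Gamma_\delta\subset\Gamma$ of at most $A\delta^{-p}$ points such that every $\gamma\in\Gamma$ has some $\gamma'\in\Gamma_\delta$ with $\sup_xH(P_\gamma(x,\cdot),P_{\gamma'}(x,\cdot))\le\delta$.

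This holds when $\Gamma\subset\mathbb R^p$ is bounded and
$$\sup_xH(P_\gamma(x,\cdot),P_{\gamma'}(x,\cdot))\le L|\gamma-\gamma'|. \tag{2}$$
If $\Gamma\subset\mathbb R^l$ is bounded and the kernels are uniformly Lipschitz only in total variation, it holds with $p=2l$.

A *rate* is a nondecreasing function $r$ on $[0,\infty)$ such that $r(0)=0$, $r(t)/t$ is nonincreasing, and $r(t)/\log t$ is positive and nondecreasing for large $t$. Rates are subadditive. Examples are $\lambda t^a$ with $0<a\le1$, $\lambda\log^2t$ and $a\log t$, the last two continued linearly to the origin from a large $t$. Put
$$a_*=\lim_{t\to\infty}r(t)/\log t\in(0,\infty].$$

**Assumption 2 (Mixing).** $d(n)\le C_0e^{-r(n)}$ for a rate $r$ and a constant $C_0$.

**Assumption 3 (Lags).** The lags are deterministic, $n_k\ge k^b$ for some $b>0$ and all large $k$, and $r(n_k)/\log k\to\infty$.

The last requirement is automatic when $a_*=\infty$. The lags need not be monotone. With $I_k$ as in (1), define
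$$\Lambda=\liminf_{k\to\infty}I_k/r(n_k).$$
Finally, let $\sigma^2_\gamma(f)=\operatorname{Var}_\pi f+2\sum_{i\ge1}\operatorname{Cov}_\pi(f,P_\gamma^if)$.

### 3.1 Below the threshold

**Theorem 1.** *Let Assumptions 1–3 hold with $\Lambda<1$. Consider any Air process with $\mathcal L(X_0)\ll\pi$, and any $f$ with finite moments of all orders under $\pi$.*

*(i) On an extension of the probability space there are i.i.d. variables $\xi_k\sim\pi$, with $\xi_k$ independent of $\mathcal F_{N_{k-1}}$, such that almost surely $X_{N_k}=\xi_k$ for all large $k$.*

*(ii) $\|\mathcal L(X_{N_{k-1}+i})-\pi\|\to0$ as $i\to\infty$, uniformly over $k$ with $n_k\ge i$.*

*(iii) $\hat\pi_N(f)\to\pi(f)$ almost surely.*

*(iv) Suppose also that $a_*>1$, that $k=o(\sqrt{N_k})$, and that $N^{-1}\sum_{n<N}\sigma^2_{\theta(n)}(f)$ converges in probability to a possibly random $\sigma^2$. Then*
$$\sqrt N\big(\hat\pi_N(f)-\pi(f)\big)\xrightarrow{d}\sigma Z,$$
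*where $Z$ is standard normal and independent of $\sigma$.*

**Remark 1.** Here and in Theorem 3 the condition on $X_0$ can be weakened. It is enough to have events $A_k\in\mathcal F_{N_k}$ with $\mathbb P(A_k)\to1$ and $\mathcal L(X_{N_k}\mid A_k)\ll\pi$. See the end of Section 7.2.

### 3.2 Above the threshold

**Theorem 2.** *Let $p$ be a positive integer, $r$ a rate, and $\{n_k\}$ a sequence satisfying Assumption 3 with $\Lambda>1$. Then there are a target $\pi$, a compact set $\Gamma\subset\mathbb R^p$ and Harris ergodic kernels $P_\gamma$ such that:*

*(a) condition (2) and Assumptions 1 and 2 hold;*

*(b) some state $o$ has $\pi(\{o\})\ge2/3$ and $P_\gamma(o,\{o\})\ge1/2$ for all $\gamma$;*

*(c) some Air process with $\mathcal L(X_0)\ll\pi$ never visits $o$ with probability at least $1/2$.*

*In particular the WLLN fails. If $a_*<\infty$, the kernels can be taken reversible. If $r$ is linear, they can be taken to satisfy the local simultaneous geometric drift condition of [7] with small set $\{o\}$.*

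Evaluating $\Lambda$ gives the following table. In the first four rows, the opposite strict inequality makes the lags unsafe.

| Bound on $d(n)$ | Lags | Safe if |
|---|---|---|
| $e^{-\lambda n}$ | $n_k\sim Rk\log k$ | $R>p/(2\lambda)$ |
| $e^{-\lambda n^a}$ | $n_k\sim(Rk\log k)^{1/a}$ | $R>p/(2a\lambda)$ |
| $e^{-\lambda\log^2n}$ | $n_k\sim R^k$, $R>1$ | $\log R>p/(4\lambda)$ |
| $n^{-a}$, $a>p/2$ | $\log n_k\sim R^k$, $R>1$ | $R>2a/(2a-p)$ |
| $n^{-a}$, $a<p/2$ | any satisfying Assumption 3 | never |

The local drift condition of [7] asks that each $\gamma$ have a neighbourhood in which all kernels satisfy one inequality $PV\le\lambda'V+b'1_C$ with $\lambda'<1$. Here $P_\gamma(x,\cdot)\ge\delta\nu$ for all $x\in C$ and all $\gamma$. Under this condition, [7] modifies Algorithm 1 so that it adapts only inside a fixed set. The two theorems say when the modification is needed.

**Corollary 1.** *Let $\Gamma$ be compact. Let Assumption 1 and the local drift condition hold, with $\nu(C)>0$ and with the drift functions bounded on $C$. Let $n_k\asymp k^\beta$. If $\beta>1$, the conclusions of Theorem 1 hold for the unmodified algorithm. For every $\beta\in(0,1]$ the WLLN can fail.*

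*Proof.* By compactness, finitely many drift functions $V$ suffice, and each is $\pi$-integrable. Theorem 1.1 of [4] gives $\|P_\gamma^n(x,\cdot)-\pi\|\le MV(x)e^{-\lambda n}$, with $M$ and $\lambda>0$ depending only on the drift and minorisation constants. So Assumption 2 holds with a linear rate. Then $\Lambda=0$ for $\beta>1$ and $\Lambda=\infty$ for $\beta\le1$. $\square$

**Remark 2.** Since $\Lambda$ is a lower limit, a few long epochs are enough. For a linear rate and any $\beta>0$, take $n_k=\lceil k^\beta\rceil$, except that $n_k=\lceil k^{1+\beta/2}\rceil$ when $k$ is a power of two. The long epochs occupy a vanishing fraction of the run, and $\Lambda=0$.

### 3.3 Reversible kernels

For reversible kernels, mixing accumulates across epochs. Up to a constant, the total time $N_k$ can replace the lag $n_k$.

**Theorem 3.** *Let Assumptions 1–3 hold and let every $P_\gamma$ be $\pi$-reversible. If $\liminf_kI_k/r(N_k)<1/4$, then the conclusions of Theorem 1 hold.*

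**Corollary 2.** *Let $n_k\asymp k^\beta$ with $\beta>0$, and let $a\in(0,1]$. Consider all families that satisfy Assumption 1 and $d(n)\le Ce^{-\lambda n^a}$ for some $C,\lambda>0$, and all Air processes with $\mathcal L(X_0)\ll\pi$. The SLLN for bounded functions holds throughout this class if and only if $\beta>1/a$. It holds for all reversible members of the class if and only if $\beta>1/a-1$.*

*Proof.* We have $I_k\asymp k\log k$, $r(n_k)\asymp k^{a\beta}$ and $r(N_k)\asymp k^{a(1+\beta)}$. The first claim follows from Theorems 1 and 2, and the second from Theorem 3 and Proposition 1. $\square$

## 4 Comparison with Earlier Work

Limit theorems for adaptive MCMC usually control the convergence of $P_\gamma$ from wherever the adaptive process happens to be. This is the containment condition of [24]. It is normally checked through a drift function common to all kernels, which is also the setting of [2, 3, 6, 13]. Later work on Air algorithms assumes simultaneous uniform ergodicity [20], or simultaneous Wasserstein contraction with moment or Lyapunov bounds [18, 19]. Without a common drift function, the established remedy is to restrict where adaptation acts [5, 7, 8, 10].

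Assumptions 1 and 2 concern only the fixed kernels, and Algorithm 1 is left unchanged. To our knowledge, no sharp condition on the lags was known in this setting. Our results do not contain those of [7]. When a common geometric drift function exists, [7] obtains the WLLN for every $\beta>0$ with no condition like Assumption 1. Corollary 1 shows that this is a real benefit of the common drift function.

Gilks, Roberts and Sahu [14] adapt at regeneration times of a split chain. Theorem 1(i) gives a similar structure at deterministic times, without a minorisation. The coupling is a proof device, and the user cannot observe when it has succeeded.

Several ideas come from elsewhere:

- Dominating a parametric family by a mixture at cost $(p/2)\log n$ is the basic device of universal coding [9, 23].
- Bounding the effect of an adaptive choice by its description length is familiar in adaptive data analysis [12]. It has a counterpart in the thermodynamics of feedback [26].
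- That adaptation can make a sampler transient was shown in [21].
- The martingale approximation in the CLT follows [28].
- Propositions 1 and 2 use weak Poincaré inequalities [1, 25].

## 5 Examples: Gibbs and Metropolis Samplers

For standard samplers, Assumption 2 has to be checked for one kernel only. Let $P_0$ be a reversible reference kernel, and put $d_0(n)=\int\|P_0^n(x,\cdot)-\pi\|\,\pi(dx)$.

**Proposition 2.** *Let the $P_\gamma$ be reversible. Suppose there are $c,\delta>0$, $m\ge1$ and a set $S$ with $\pi(S)>0$ such that, for all $\gamma$,*
$$I-P_\gamma^2\ge c(I-P_0^2)\ \text{ on }L^2(\pi),\qquad P_\gamma^m(x,\cdot)\ge\delta\,\pi(\cdot\cap S)\ \text{ for }x\in S. \tag{3}$$
*Then there are $C,c'>0$ such that $d(n)\le C\big(e^{\lambda t}d_0(t)+e^{-c'\lambda n}\big)$ for all integers $n,t\ge1$ and all $\lambda\in(0,1]$.*

We consider three families. In the last two, $\pi$ has a density on $\mathbb R^D$, and $P_0$ is the Metropolis kernel with proposal $N(x,\kappa I)$.

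- **Random scan Gibbs** [8], with $s\ge2$ blocks and selection probabilities bounded below. Here $P_0$ is the uniform scan, assumed $\pi$-irreducible, and $p=s-1$.
- **Adaptive Metropolis** [16], with proposals $N(x,\Sigma)$ and $\kappa I\le\Sigma\le\kappa'I$. Here $p=D(D+1)/2$, or $p=1$ if only a scale is tuned.
- **Position-dependent proposals** $N(x,\Sigma_\gamma(x))$, with $\kappa I\le\Sigma_\gamma(x)\le\kappa'I$. The matrix is Lipschitz in $\gamma$ uniformly in $x$, the set $\Gamma\subset\mathbb R^l$ is bounded, and $p=2l$. This includes Kernel Adaptive Metropolis–Hastings [27] with a Gaussian kernel and bounded parameters.

**Theorem 4.** *For each of these families, the conclusions of Theorem 1 hold in either of the following cases.*

*(a) $d_0(n)\le Ce^{-r(n)}$ for a rate $r$, Assumption 3 holds, and $\liminf_kI_k/r(N_k)=0$.*

*(b) $d_0(n)\le Cn^{-a}$ with $a>p/2$, and $\log n_k\sim R^k$ with $R>2a/(2a-p)$.*

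Both results are proved in Appendix A. Case (a) covers $n_k\asymp k^\beta$ when $r(n)=\lambda n^a$ and $\beta>1/a-1$. It covers doubling lags when $r(n)/\log^2n\to\infty$. Beyond the mixing of $P_0$, nothing is assumed about the smoothness, tails or contours of $\pi$. The two Metropolis samplers may start at any point of positive density.

## 6 Discussion

Given $p$ and a mixing rate, Theorems 1 and 2 locate the boundary between safe and unsafe lags. In this sense they settle how often an Air algorithm may adapt. They do not say which safe sequence minimises the mean squared error of a particular rule.

The boundary is a worst case over families, rules and initial laws, and it concerns almost sure validity. From a stationary start, shorter lags can succeed with high probability. Indeed, if $X_0\sim\pi$, then Lemma 1 with (4) and (5) below gives, for arbitrary lags,
$$\mathbb P(X_{N_k}=\xi_k\text{ for all }k)\ge1-2\sum_k\big(An_k^{p/2}d(n_k)\big)^{1/(p+1)}.$$

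The case $\Lambda=1$ is not decided, and the constant $1/4$ in Theorem 3 is not claimed to be optimal. Assumption 1 is uniform in $x$, which in general excludes Langevin proposals with unbounded drift.

## 7 Proofs for Section 3

We first reduce Theorems 1 and 3 to a recurrence property, then verify that property, and finally prove Theorem 2. The lemmas are proved in Appendix B. Constants $c,C>0$ may change from line to line and never depend on $\gamma$.

Assumption 3 gives $I_k\ge ck\log k$ for large $k$. It also gives $\sum_ke^{-\varepsilon r(n_k)}<\infty$ for every $\varepsilon>0$. Define
$$D_n(x)=\sup_\gamma\|P_\gamma^n(x,\cdot)-\pi\|,\qquad B_k=\{x:D_{n_k}(x)>1/2\}.$$

The first lemma bounds the effect of one adaptation. The second bounds the effect of all of them.

**Lemma 1.** *Let $u_\gamma(x)$ be either $\|P_\gamma^n(x,\cdot)-\pi\|$, or the probability of a fixed event in $(X_0,\dots,X_n)$ for the $P_\gamma$-chain started at $x$. Put $U=\sup_\gamma u_\gamma$ and $s=\sup_\gamma\pi(u_\gamma)$. Under Assumption 1, $U$ is measurable and*
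$$\pi(U)\le2(An^{p/2}s)^{1/(p+1)},\qquad \pi(U>1/2)\le4^{p+1}An^{p/2}s.$$

**Lemma 2.** *Under Assumption 1 there is a law $\mathbb Q$ on trajectories with two properties. It is a mixture of laws of Air processes that start from $\pi$ and use deterministic parameters. For any Air process with $Z_0=\frac{d\mathcal L(X_0)}{d\pi}(X_0)$, any event $E$ in $(X_0,\dots,X_{N_k})$ and any $s>0$,*
$$\mathbb P(E)\le e^{I_k+2s}\,\mathbb Q(E)+Ck/s+\mathbb P(Z_0>e^s),$$
*where $C$ depends only on $A$ and $p$.*

**Proposition 3.** *Let Assumptions 1–3 hold with $a_*>p/2$. Suppose that an Air process satisfies*
$$\mathbb P\big(X_{N_{k-1}}\notin B_k\text{ for infinitely many }k\big)=1. \tag{R}$$
*Then it satisfies (i)–(iv) of Theorem 1.*

**Proof.** Since $a_*>p/2$, Lemma 1 gives $\pi(D_n)\le Ce^{-cr(n)}$.

*Step 1: coupling.* By the maximal coupling theorem [15], the $P_\gamma$-chain from $x$ and the stationary $P_\gamma$-chain can be coupled so that, for every $m$, they agree from time $m$ onwards with probability $1-\|P_\gamma^m(x,\cdot)-\pi\|$. These are Borel conditions on the coupling. The Jankov–von Neumann theorem therefore provides a choice that is universally measurable in $(x,\gamma)$.

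Given $\theta_k$ and the path of epoch $k$, use fresh randomness to draw a second path $Y^k_0,\dots,Y^k_{n_k}$ from its conditional law under this coupling. Let $\mathcal G_k$ be generated by $\mathcal F_{N_k}$ and the extra randomness of the first $k$ epochs. Let $\tau_k$ be the first index from which the two paths agree up to index $n_k$, with $\tau_k=\infty$ if there is none. Given $\mathcal G_{k-1}$, the path $Y^k$ is a stationary $P_{\theta_k}$-chain, and
$$\mathbb P(\tau_k>m\mid\mathcal G_{k-1})\le D_m(X_{N_{k-1}}),\qquad m\le n_k. \tag{4}$$

Put $\xi_k=Y^k_{n_k}$ and $E_k=\{\tau_k\le n_k\}$. The variable $\xi_k$ is $\mathcal G_k$-measurable, has law $\pi$, and is independent of $\mathcal G_{k-1}$. Since $X_{N_k}=\xi_k$ on $E_k$,
$$\mathbb E[h(X_{N_k});E_k]\le\pi(h)\qquad\text{for all }h\ge0. \tag{5}$$

*Step 2: statements (i) and (ii).* By (4) and (5), $\mathbb P(E_{k-1}\setminus E_k)\le\pi(D_{n_k})$, which is summable. So a success is followed by a failure only finitely often. By (4), $\mathbb P(E_k\mid\mathcal G_{k-1})\ge1/2$ whenever $X_{N_{k-1}}\notin B_k$. By (R) and the conditional Borel–Cantelli lemma, $E_k$ occurs infinitely often. Hence $E_k$ occurs for all large $k$, which is (i).

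For (ii), note that $n_k\ge i\to\infty$ forces $k\to\infty$, and that
$$\|\mathcal L(X_{N_{k-1}+i})-\pi\|\le\mathbb P(\tau_k>i)\le\mathbb P(E_{k-1}^c)+\pi(D_i).$$

*Step 3: replacing $X$ by $Y$.* Put $Y_{N_{k-1}+i}=Y_i^k$ for $0\le i<n_k$, and
$$R_k=\sum_{i<\tau_k\wedge n_k}\big(|f(X_{N_{k-1}+i})|+|f(Y_i^k)|\big).$$
For $N_k\le N<N_{k+1}$, the sums of $f(X_n)$ and of $f(Y_n)$ over $n<N$ differ by at most $\sum_{j\le k+1}R_j$.

If $R_k>2m^2$, then either $\tau_k\wedge n_k>m$, or $|f|$ exceeds $m$ on one of the two paths at an index below $m\wedge n_k$. By (4), (5) and Lemma 1,
$$\mathbb P(R_k>2m^2,\ E_{k-1})\le\pi(D_m)+2\big(Am^{p/2+1}\pi(|f|>m)\big)^{1/(p+1)}+m\,\pi(|f|>m).$$

Suppose $a_*=\infty$. Then this bound decays faster than every power of $m$. Since only finitely many $E_k$ fail, $\sum_{j\le k}R_j=O_{\mathbb P}(k)$, and almost surely $R_k\le k^{b/2}$ for large $k$. Also $N_k\ge ck^{1+b}$.

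Suppose $a_*<\infty$. Then the bound decays like some power of $m$, so almost surely $R_k\le k^C$ for large $k$. In this case Assumption 3 makes $N_k$ grow faster than every power of $k$.

In both cases $\sum_{j\le k+1}R_j$ is $o(N_k)$ almost surely, and it is $o_{\mathbb P}(\sqrt{N_k})$ if $k=o(\sqrt{N_k})$. It remains to prove (iii) and (iv) for $Y$.

*Step 4: the SLLN.* The strong mixing coefficient of $(X_0,X_i)$ for a stationary $P_\gamma$-chain is at most $d(i)$. Davydov's inequality [11] therefore gives, for $1/q+1/q'<1$,
$$|\operatorname{Cov}_\pi(g,P_\gamma^ih)|\le C\,d(i)^{1-1/q-1/q'}\|g\|_{q}\|h\|_{q'}. \tag{6}$$
Each $Y_n$ has law $\pi$, and terms from different epochs are uncorrelated. Hence $\operatorname{Var}\sum_{n<N}f(Y_n)\le CN^{2-c}$. Chebyshev's inequality gives almost sure convergence along $N=j^l$ for an integer $l>1/c$. For $f\ge0$, monotonicity extends this to all $N$. Splitting $f$ into positive and negative parts proves (iii).

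*Step 5: the CLT.* Let $\pi(f)=0$. Since $a_*>1$, we can fix $q\ge4$ with $\sum_id(i)^{1-2/q}<\infty$. By (6), $\sigma_\gamma$ is a seminorm with $\sigma_\gamma(h)\le C\|h\|_q$. By the same argument as in Step 4, any measurable family of centred functions $h_\gamma$ satisfies
$$\mathbb E\Big(\sum_{n<N}h_{\theta(n)}(Y_n)\Big)^2\le CN\sup_\gamma\|h_\gamma\|_q^2. \tag{7}$$

For $N_k\le N<N_{k+1}$ let $l=\lceil(\sqrt N/(k+1))^{1/4}\rceil$. Then $l\to\infty$, $l^4=o(N)$ and $l(k+1)=o(\sqrt N)$. Define
$$f_\gamma=\frac1l\sum_{j=1}^lP_\gamma^jf,\qquad g_\gamma=\frac1l\sum_{j=1}^l\sum_{i=0}^{j-1}P_\gamma^if.$$
Then $g_\gamma-P_\gamma g_\gamma=f-f_\gamma$ and $\|g_\gamma\|_{2q}\le Cl$. By (6), $\sup_\gamma\|P_\gamma^jf\|_1\to0$, while $\|P_\gamma^jf\|_{2q}\le\|f\|_{2q}$. Interpolation gives $\sup_\gamma\|f_\gamma\|_q\to0$.

For $n=N_{j-1}+i$ with $0\le i<n_j$, put
$$\Delta_{n+1}=g_{\theta_j}(Y^j_{i+1})-P_{\theta_j}g_{\theta_j}(Y^j_i),\qquad\mathcal H_n=\mathcal G_{j-1}\vee\sigma(Y_0^j,\dots,Y_i^j).$$
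These are martingale differences for the filtration $(\mathcal H_n)$, which does not depend on $N$. The sum $\sum_{n<N}f(Y_n)$ equals $\sum_{n<N}\Delta_{n+1}$, plus $\sum_{n<N}f_{\theta(n)}(Y_n)$, plus two boundary terms per epoch. The second sum is $o_{\mathbb P}(\sqrt N)$ by (7). The boundary terms have total $L^1$ norm at most $Cl(k+1)=o(\sqrt N)$.

The conditional variance of $\Delta_{n+1}$ is $v_{\theta(n)}(Y_n)$, where $v_\gamma=P_\gamma g_\gamma^2-(P_\gamma g_\gamma)^2$. We have $\|v_\gamma\|_q\le Cl^2$, and
$$\pi(v_\gamma)=\sigma_\gamma^2(f-f_\gamma)=\sigma_\gamma^2(f)+o(1)$$
uniformly in $\gamma$. By (7), $N^{-1}\sum_{n<N}v_{\theta(n)}(Y_n)\to\sigma^2$ in probability. Finally, $N^{-2}\sum_{n<N}\mathbb E\Delta_{n+1}^4\le Cl^4/N\to0$, which implies the conditional Lindeberg condition. The martingale CLT for arrays with nested filtrations [17, Corollary 3.1] gives (iv). $\square$

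### 7.1 Proof of Theorem 1

Choose $\eta>0$ and an infinite set $K$ such that $I_k\le(1-3\eta)r(n_k)$ for $k\in K$. Since $(p/2)\log n_k\le I_k$, it follows that $a_*>p/2$.

Under $\mathbb Q$ every $X_n$ has law $\pi$, and Lemma 1 gives $\pi(B_k)\le Cn_k^{p/2}e^{-r(n_k)}$. Apply Lemma 2 to the first $k-1$ epochs with $s=\eta r(n_k)$. For $k\in K$,
$$\mathbb P(X_{N_{k-1}}\in B_k)\le Ce^{-\eta r(n_k)}+\frac{Ck}{\eta r(n_k)}+\mathbb P\big(Z_0>e^{\eta r(n_k)}\big).$$
This tends to zero along $K$, because $r(n_k)\ge I_k\ge ck\log k$ there. So (R) holds, and Proposition 3 applies. $\square$

### 7.2 Proof of Theorem 3

Choose $\eta>0$ and an infinite set $K$ such that $I_k\le(\frac14-3\eta)r(N_k)$ for $k\in K$. For large $k$,
$$\log N_k\le\log k+\max_{j\le k}\log n_j\le\sum_{j\le k}\log n_j.$$
Hence $a_*>2p$. By Lemma 1, $\pi(B_j)\le e^{-r(n_j)/2}$ for all $j$ beyond some $j_0$.

Fix $j_1\ge j_0$. For $k\in K$ with $k>j_1$, put $N=N_k$ and
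$$E=\{X_{N_{j-1}}\in B_j\text{ for }j_1\le j\le k+1\}.$$
For a stationary start and deterministic parameters $\gamma_j$, the probability of $E$ is $\pi(h_{j_1})$, where
$$h_{k+1}=1_{B_{k+1}},\qquad h_j=1_{B_j}P_{\gamma_j}^{n_j}h_{j+1}.$$
The norms $x_j=\|h_j\|_2\le1$ are nondecreasing in $j$.

For $0\le h\le1$ and $\bar h=h-\pi(h)$, we have $\|P_\gamma^N\bar h\|_2^2\le d(N)$. Hölder's inequality for the spectral measure of $P_\gamma$ then gives
$$\|P_\gamma^n\bar h\|_2\le\|h\|_2^{1-n/N}d(N)^{n/(2N)},\qquad n\le N.$$
With $t_j=n_j/N$, it follows that
$$x_j\le x_{j+1}^{1-t_j}d(N)^{t_j/2}+\pi(B_j)^{1/2}x_{j+1}.$$

Suppose $x_{j_1}>e^{-r(N)/4}$. Then the same holds for every later $x_j$. Since $r(n_j)\ge t_jr(N)$, we obtain $x_j\le Ce^{-t_jr(N)/4}x_{j+1}$. Moreover,
$$\sum_{j=j_1}^kt_jr(N)\ge r(N)-r(N_{j_1-1}).$$
Whether or not the supposition holds, we conclude that $x_{j_1}\le C_{j_1}C^ke^{-r(N)/4}$. The same bound holds for the mixture $\mathbb Q(E)$.

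Lemma 2 with $s=\eta r(N)$ now gives $\mathbb P(E)\to0$ along $K$, because $r(N)\ge ck\log k$ there. Since $j_1$ was arbitrary, (R) holds, and Proposition 3 applies. $\square$

In both proofs the initial law was used only to obtain (R). The hypotheses on the lags survive the deletion of finitely many of them. In the situation of Remark 1 we may therefore restart the process at $N_k$, conditionally on $A_k$. This shows that the event in (R) has probability at least $\mathbb P(A_k)$, which tends to one.

### 7.3 Proof of Theorem 2

We verify Assumption 2 with the following renewal estimate.

**Lemma 3.** *Let $\mu$ be an invariant measure of a kernel $P$ with $\mu(\{o\})=1$, and let $T$ be the hitting time of $o$. Suppose that*
$$\int_{x\ne o}\mathbb E_xe^{r(T)}\,\mu(dx)\le\tfrac12. \tag{8}$$
*Then $\pi=\mu/\mu(\mathcal X)$ satisfies $\pi(\{o\})\ge2/3$ and $\int\|P^n(x,\cdot)-\pi\|\,\pi(dx)\le3e^{-r(n)}$. Also $P(o,\{o\})\ge1/2$.*

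Let $\Gamma=\Gamma^0\cup\Gamma^1$ with $\Gamma^0=[0,1]^p$ and $\Gamma^1=[2,3]^p$. The state space consists of $o$ and a sequence of levels. Level $k$ is *active* under $\gamma$ if $\gamma\in\Gamma^{k\bmod2}$. The cubes are at distance at least one, so (2) needs checking only within each cube. We write $U$ for a fresh uniform point of $\mathbb T^p$, and $\rho$ for the distance of Section 2.1.

In both constructions, a fixed kernel reaches $o$ almost surely from every state and can hold there. It is therefore Harris ergodic.

**Case 1: $a_*=\infty$.** Level $k\ge1$ consists of the states $(k,i,y)$ with $0\le i<n_k$ and $y\in\mathbb T^p$. Put
$$\delta_k^2=\frac{2\log(8pk^2)}{n_k},\qquad W_k=\{y:\rho(y,0)\le\delta_k\},\qquad\phi_{k+1}=\phi_k\operatorname{Leb}(W_k),$$
with $\phi_1>0$ to be chosen. Let $\mu$ have mass one at $o$ and equal $\phi_k\operatorname{Leb}$ on each slice $(k,i,\cdot)$.

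We have $\operatorname{Leb}(W_k)\le(2\delta_k)^p$. So for large $k$,
$$n_k\phi_ke^{r(n_k+1)}\le C\phi_1\exp\big(-I_k+Ck\log\log k+(1+p/2)\log n_k+r(n_k)\big).$$
Here $r(n_k)\le(1-\eta)I_k$ for some $\eta>0$, because $\Lambda>1$. Also $\log n_k=o(r(n_k))$ and $k\log\log k=o(I_k)$. The right side is thus summable, and we choose $\phi_1$ so that
$$\sum_kn_k\phi_ke^{r(n_k+1)}\le\tfrac12. \tag{9}$$

*The kernel.* Define $P_\gamma$ by three rules.

1. From $(k,i,y)$ in an active level, draw $Z\sim N(0,I)$ in $\mathbb R^p$ and set $y'=y-(\gamma+Z)/n_k$ mod $1$. If $i<n_k-1$, move to $(k,i+1,y')$. If $i=n_k-1$, move to $(k+1,0,U)$ when $y'\in W_k$, and to $o$ otherwise.
2. From an inactive level, move to $o$.
3. From $o$, move to $(k,i,U)$ with probability $\phi_k$, for each slice $(k,i)$ that is not a destination in rule 1. Otherwise hold.

Rule 3 is well defined by (9). Each slice receives exactly its own mass, uniformly spread, from rule 1 or from rule 3. The total mass is finite and conserved, so $\mu P_\gamma=\mu$.

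Within a cube, $\gamma$ enters only through the law $N(\gamma,I)$ of $\gamma+Z$. This gives (2). Two consecutive levels are never both active, so $T\le n_k+1$ from level $k$. Hence (9) implies (8), and (a) and (b) follow.

*The rule.* Start at $(1,0,U)$. If $X_{N_{k-1}}=(k,0,y)$, choose $\theta_k\in\Gamma^{k\bmod2}$ with $\theta_k\equiv y$ mod $1$. After $n_k$ steps the torus coordinate has law $N(0,I/n_k)$ mod $1$. It misses $W_k$ with probability at most
$$2pe^{-n_k\delta_k^2/2}=\frac1{4k^2}.$$
These probabilities sum to less than $1/2$, which proves (c).

If $r(t)=\lambda t$, define $V=1$ at $o$, $V=e^\lambda$ on inactive levels, and $V=e^{\lambda(n_k-i+1)}$ on active slices $(k,i)$. This gives one function for each cube. It satisfies $P_\gamma V\le e^{-\lambda}V+\frac321_{\{o\}}$, which is the local drift condition.

**Case 2: $a_*<\infty$.** Since $\Lambda>1$, we can fix $a>a_*$ with $a\ne p/2$, and $\eta>0$, such that $a\log n_k\le(1-\eta)I_k$ for large $k$. Then $e^{r(n)}\le Cn^a$ for $n\ge1$. Assumption 3 gives $\log n_k/\log k\to\infty$, so $k\log k=o(I_k)$.

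Put $\delta_k=k/\sqrt{n_k}$, and choose $k_0\ge10$ so that $\delta_k\le1/2$ for $k\ge k_0$. Level $k\ge k_0$ consists of the states $(k,y)$ with $y\in\mathbb T^p$. Let $\mu$ have mass one at $o$ and equal $m_k\operatorname{Leb}$ on level $k$, where
$$m_{k+1}=m_kk^4(2\delta_k)^p$$
and $m_{k_0}$ is small. Then $m_{k+1}\le Cm_{k_0}e^{-I_k+Ck\log k}$, and so
$$\sum_{k\ge k_0}m_{k+1}(k^2n_k)^a\le Cm_{k_0}. \tag{10}$$

*The kernel.* Write $\rho=\rho(y,\gamma)$. From $(k,y)$ in an active level, move to $o$ with probability $\rho^2$ and to $(k+1,U)$ with probability $(\delta_k-\rho)_+^2$. If level $k_0$ is inactive, move from it to $o$ with probability $1/(10N_{k_0})$. Add the reverse moves required by detailed balance for $\mu$, and hold with the remaining probability.

In particular, when level $k$ is active, the chain descends from level $k+1$ with probability
$$\frac{m_k}{m_{k+1}}\int(\delta_k-\rho)_+^2\,dy=\frac{c_p}{k^2n_k},\qquad c_p=\frac2{(p+1)(p+2)}.$$
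It lands with density proportional to $(\delta_k-\rho)_+^2$. For small $m_{k_0}$, all holding probabilities are at least $1/2$.

*Condition (2).* Both $\rho$ and $(\delta_k-\rho)_+$ are $1$-Lipschitz in $\gamma$. So the square roots of the move densities from an active level, or from $o$, are Lipschitz in $L^2$ with a uniform constant. For a descent, the difference of the square roots is supported on a set of measure at most $2(2\delta_k)^p$. Its $L^2$ norm is therefore at most $\sqrt2\,k^{-2}|\gamma-\gamma'|$. Since the holding probabilities are at least $1/2$, their square roots are uniformly Lipschitz as well.

*Condition (8).* Let level $k$ be active. At level $k$, the mean waiting time for a move is at most $2/\delta_k^2$. At level $k+1$ it is $k^2n_k/c_p$. A descent lands in $\{\rho\ge\delta_k/2\}$ with a positive probability depending only on $p$. From there, the next move is to $o$ with probability at least $1/2$.

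Hence $\mathbb E_xT\le Ck^2n_k$ on both levels. By the Markov property, $\mathbb E_xT^a\le C(k^2n_k)^a$ there. We use this bound on level $k+1$ and on the part of level $k$ where $\rho<\delta_k$. Together these have mass at most $2m_{k+1}$.

On the rest of level $k$, the time $T$ is geometric with parameter $\rho^2$. This part contributes at most
$$Cm_k\int_{\rho\ge\delta_k}\rho^{-2a}\,dy\le Cm_k(1+\delta_k^{p-2a})\le C(m_k+m_{k+1}n_k^a).$$
An inactive level $k_0$ contributes at most $Cm_{k_0}$. By (10), the left side of (8) is at most $Cm_{k_0}$, with $C$ independent of $m_{k_0}$. Taking $m_{k_0}$ small gives (8), and hence (a) and (b).

*The rule.* Start at $(k_0,U)$, and keep level $k_0$ inactive during the first $k_0-1$ epochs. The chain moves in that time with probability at most $1/10$.

For $k\ge k_0$, if $X_{N_{k-1}}=(k,y)$, choose $\theta_k\in\Gamma^{k\bmod2}$ with $\theta_k\equiv y$ mod $1$. Now $\rho=0$, so the only possible move is upward. It fails to occur during the epoch with probability at most $e^{-k^2}$. It is followed by a descent during the epoch with probability at most $k^{-2}$. The total probability of failure is at most
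$$\frac1{10}+\sum_{k\ge10}\big(e^{-k^2}+k^{-2}\big)<\frac12,$$
which proves (c). $\square$

## Appendix A

**Proof of Proposition 1.** *Mixing.* Cauchy–Schwarz with weights $2^{i/2}$ gives
$$\sum_{j\le J}2^{-j}(h(j)-h(1))^2\le C\sum_{j<J}2^{-j}(h(j+1)-h(j))^2.$$
So for $0\le h\le1$,
$$\operatorname{Var}_\pi h\le CJ^\beta\langle h,(I-P_\gamma)h\rangle+2^{-J}.$$
The kernels hold with probability at least $1/2$, so $I-P_\gamma\le I-P_\gamma^2$. Applying the inequality to the successive functions $P_\gamma^nh$ gives $\operatorname{Var}_\pi(P_\gamma^nh)\le2^{-J}+e^{-cn/J^\beta}$. Take $J=\lceil n^{1/(1+\beta)}\rceil$. The bound on $d(n)$ follows from
$$\pi(x)|P_\gamma^nh(x)-\pi(h)|\le\pi(x)^{1/2}\operatorname{Var}_\pi(P_\gamma^nh)^{1/2}$$
and $\sum_x\pi(x)^{1/2}<\infty$.

*Escape.* Write $x_k=X_{N_k}$. Let $v>0$ be a constant to be chosen, let $k$ be large, and condition on $x_{k-1}=j\ge vk$. Let $\zeta$ count the weak-edge crossings in epoch $k$, up to the first time the chain is at most $j/2$. Until then each step crosses a weak edge with probability at most $C\eta(vk)^{-\beta}$. So
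$$\mathbb Ee^{4\zeta}\le\exp(C\eta v^{-\beta})=:1+\varepsilon.$$
Throughout the epoch the chain stays at or above $j-4\zeta$. Indeed, it stays at or above $j-2\zeta$ until it reaches $j/2$, and reaching $j/2$ forces $4\zeta\ge j$.

Suppose $j\le k$. With the weak edges removed, the epoch would end at $j+1$ with probability $\frac13(1-(1-3w_j/2)^{n_k})\ge c_0$, where $c_0>0$ depends only on the lags. Thus $\mathbb P(\zeta=0,\ x_k=j+1)\ge c_0-\varepsilon$. Take $v=c_0/8$, and then $\eta$ so small that $\varepsilon\le c_0/6$. We obtain
$$\mathbb Ee^{j-x_k}\le1+\varepsilon-(c_0-\varepsilon)/2\le e^{-2v}.$$
If instead $j>k$, then $\mathbb Ee^{-x_k}\le2e^{-k}$.

Now condition on $x_{k_0}=k_0$ for a large $k_0$, an event of positive probability. Let $A_k=\{x_l\ge v(l+1)\text{ for }k_0\le l\le k\}$ and $z_k=\mathbb E[e^{-x_k};A_{k-1}]$. Then $z_k\le e^{-2v}z_{k-1}+2e^{-k}$, so $z_k\le Ce^{-k_0-2v(k-k_0)}$. Therefore
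$$\sum_{k>k_0}\mathbb P(A_{k-1}\setminus A_k)\le\sum_{k>k_0}e^{v(k+1)}z_k\le Ce^{-(1-v)k_0}<1.$$
So all the $A_k$ occur with positive probability. On $A_{k-1}$, a visit to $1$ in epoch $k$ requires $4\zeta\ge vk-1$. This has probability at most $2e^{1-vk}$, which is summable. $\square$

**Proof of Proposition 2.** Write $P=P_\gamma$ and $s=e^{\lambda t}d_0(t)$. Let $0\le h\le1$. Split the spectral measure of $P_0$ for $h-\pi(h)$ according to whether $z^2\le e^{-\lambda}$. With (3) this gives
$$\operatorname{Var}_\pi h\le\frac2\lambda\langle h,(I-P_0^2)h\rangle+s\le\frac{C}{\lambda}\langle h,(I-P^2)h\rangle+s.$$
Iterating, $\operatorname{Var}_\pi(P^jh)\le s+e^{-c'\lambda j}$. For $\nu=\pi(\cdot\mid S)$, reversibility gives $\nu P^{2j}h-\pi(h)=\operatorname{Cov}_\pi(P^j1_S,P^jh)/\pi(S)$. Hence
$$\|\nu P^{2j}-\pi\|\le C(s+e^{-c'\lambda j}).$$

By doubling $m$ and decreasing $\delta$, we may assume that $m$ is even and $\delta\le1/2$. The kernel
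$$K(x,\cdot)=P^m(x,\cdot)-\delta1_S(x)\pi(\cdot\cap S)$$
is substochastic and self-adjoint, with spectrum in $[-1/2,1]$. Thus
$$2\langle h,(I-K^2)h\rangle\ge\langle h,(I-K)h\rangle\ge\langle h,(I-P^2)h\rangle+\delta\,\pi(h1_S)^2.$$
Also $\|h\|_2^2\le C(\operatorname{Var}_\pi h+\pi(h1_S)^2)$. Combining these bounds,
$$\|h\|_2^2\le\frac C\lambda\langle h,(I-K^2)h\rangle+Cs.$$
Iterating from $h=1$ gives $\pi(K^{2j}1)=\|K^j1\|_2^2\le Cs+e^{-c'\lambda j}$.

Finally, decompose $P^{2jm}$ at the first use of the minorisation. For $n\ge2j(m+1)$,
$$\|P^n(x,\cdot)-\pi\|\le K^{2j}1(x)+\|\nu P^{2j}-\pi\|.$$
Integrate with $j=\lfloor n/(2m+2)\rfloor$. $\square$

**Proof of Theorem 4.** We first check Assumption 1 and (3).

*Gibbs.* The Hellinger distance between two kernels is at most that between their selection probabilities, which gives (2). We can write $P_\gamma=cP_0+(1-c)P'$ with $P'$ a $\pi$-invariant kernel and $c>0$ fixed. By convexity, $\|P_\gamma h\|_2^2\le c\|P_0h\|_2^2+(1-c)\|h\|_2^2$. This is the first part of (3). A $\pi$-irreducible kernel satisfies the second part of (3) for some $m,\delta,S$ by [22, Theorem 5.2.1], and $P_\gamma^m\ge c^mP_0^m$.

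*Metropolis, Assumption 1.* For a constant covariance, the accept–reject step does not involve $\gamma$. So (2) follows from the same bound for the proposals. In general, let $q_\gamma$ be the proposal density. Accepted moves have density
$$a_\gamma(x,y)=\min\{q_\gamma(x,y),\ q_\gamma(y,x)\pi(y)/\pi(x)\}.$$
Where it is positive, its logarithm is Lipschitz in $\gamma$ with constant $C(1+|x-y|^2)$. Since $a_\gamma\le q_\gamma$, the kernels are uniformly Lipschitz in total variation.

*Metropolis, condition (3).* The eigenvalue bounds give
$$\pi(x)a_\gamma(x,y)\ge cJ(x,y),\qquad J(x,y)=q_0(x-y)\min\{\pi(x),\pi(y)\},$$
where $q_0$ is the $N(0,\kappa I)$ density. This yields the second part of (3) with $m=1$, for any bounded set $S$ of positive mass on which the density is positive and bounded.

Let $\mathcal E_0(h)=\langle h,(I-P_0)h\rangle$. The kernel $J$ is positive semidefinite, being a product of two such kernels. So for both signs,
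$$\langle h,(I\pm P_\gamma)h\rangle\ge\frac c2\iint(h(x)\pm h(y))^2J(x,y)\,dx\,dy\ge c\,\mathcal E_0(h).$$
Put $h_\pm=(I\pm P_\gamma)h/2$, so that $h=h_++h_-$. Then
$$c\,\mathcal E_0(h)\le2\langle h_+,(I-P_\gamma)h_+\rangle+2\langle h_-,(I+P_\gamma)h_-\rangle=\langle h,(I-P_\gamma^2)h\rangle.$$
Since $I-P_0^2\le2(I-P_0)$, the first part of (3) follows.

*Conclusion.* In case (a), apply Proposition 2 with $t=n$ and $\lambda=\varepsilon r(n)/n$ for a small $\varepsilon>0$. This gives $d(n)\le Ce^{-cr(n)}$, and Theorem 3 applies. In case (b), take $t=\lceil n/\log^2n\rceil$ and $\lambda=1/t$. This gives $d(n)=O(n^{-a'})$ for every $a'<a$, and Theorem 1 applies with $a'$ close to $a$.

At a starting point of positive density, the Metropolis acceptance probability is bounded below uniformly in $\gamma$. Given that a proposal has been accepted by time $N_k$, the law of $X_{N_k}$ is absolutely continuous with respect to $\pi$. So Remark 1 applies. $\square$

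## Appendix B

Let $L_\gamma^n(x,\cdot)$ be the law of the first $n$ steps of the $P_\gamma$-chain from $x$. Suppose two kernels are within Hellinger distance $\delta$ at every point. Integrating out one step at a time shows that the affinity of their path laws is at least $(1-\delta^2/2)^n\ge1-n\delta^2/2$. So the path laws are within total variation distance $\delta\sqrt n$.

Hence, for $\varepsilon\in(0,1]$, the set $\Gamma_{\varepsilon/\sqrt n}$ has at most $An^{p/2}\varepsilon^{-p}$ points, and every $\gamma$ has some $\gamma'$ in it with
$$\sup_x\|L_\gamma^n(x,\cdot)-L_{\gamma'}^n(x,\cdot)\|\le\varepsilon. \tag{11}$$

**Proof of Lemma 1.** By (11), $U$ is a uniform limit of finite maxima, so it is measurable. Moreover,
$$U\le\varepsilon+\sum_{\gamma'\in\Gamma_{\varepsilon/\sqrt n}}u_{\gamma'},$$
and the sum has mean at most $An^{p/2}\varepsilon^{-p}s$. For the first bound take $\varepsilon=(An^{p/2}s)^{1/(p+1)}$. The bound is trivial if this exceeds one, and follows by letting $\varepsilon\to0$ if $s=0$. For the second bound take $\varepsilon=1/4$ and use Markov's inequality. $\square$

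**Proof of Lemma 2.** Define a prior and the corresponding mixture by
$$\nu_n=\sum_{j\ge1}2^{-j}\operatorname{Unif}(\Gamma_{2^{-j}/\sqrt n}),\qquad M^n(x,\cdot)=\int L_\gamma^n(x,\cdot)\,\nu_n(d\gamma).$$
Under $\mathbb Q$, start from $\pi$ and draw the parameters $\theta_k\sim\nu_{n_k}$ independently in advance.

Put $K_j=An^{p/2}2^{j(p+1)}$. By (11), for all $\gamma$, $x$, $j$ and every set $F$ of paths,
$$L_\gamma^n(x,F)\le2^{-j}+K_jM^n(x,F).$$
So $L_\gamma^n(x,\cdot)$ has a density $z$ with respect to $M^n(x,\cdot)$, which we choose jointly measurable. For $F=\{z>2K_j\}$ we have $K_jM^n(x,F)\le\frac12L_\gamma^n(x,F)$, and therefore $L_\gamma^n(x,F)\le2^{1-j}$. It follows that
$$\int\Big(\log z-\frac p2\log n\Big)_+\,dL_\gamma^n(x,\cdot)\le C(A,p). \tag{12}$$

Let $Z_j$ be this density for $n=n_j$, evaluated at $\theta_j$ and the path of epoch $j$. It is almost surely positive. For any function $g\ge0$ of the trajectory up to time $N_j$,
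$$\mathbb E[g/Z_j\mid\mathcal F_{N_{j-1}}]\le\int g(X_0,\dots,X_{N_{j-1}},w)\,M^{n_j}(X_{N_{j-1}},dw).$$
The right side depends only on the trajectory up to time $N_{j-1}$, and not on $\theta_j$. Backward induction gives
$$\mathbb E\big[1_E/(Z_0Z_1\cdots Z_k)\big]\le\mathbb Q(E).$$
By (12) and Markov's inequality, $Z_1\cdots Z_k\le e^{I_k+s}$ outside an event of probability at most $Ck/s$. Restricting the expectation to the event where this holds and $Z_0\le e^s$ proves the lemma. $\square$

**Proof of Lemma 3.** By (8), the mass of $\mu$ off $o$ is at most $1/2$. This gives $\pi(\{o\})\ge2/3$ and, by invariance, $P(o,\{o\})\ge1/2$.

Let $T^+$ be the return time to $o$. Put $q_i(\cdot)=\mathbb P_o(X_i\in\cdot,\ T^+>i)$ and $q(i)=q_i(\mathcal X)$. Since $T<\infty$ almost everywhere, Kac's identities give
$$\mathbb P_\pi(T=i)=\pi(\{o\})q(i),\qquad\pi=\pi(\{o\})\sum_{i\ge0}q_i.$$
The weight $w=e^r$ is nondecreasing and submultiplicative. Condition (8) says that $\sum_{i\ge1}q(i)w(i)\le1/2$. In particular $w(n)\sum_{i>n}q(i)\le1/2$.

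Put $v(n)=P^n(o,\{o\})-\pi(\{o\})$. The last-exit decomposition is $P^n(o,\cdot)=\sum_{i\le n}P^{n-i}(o,\{o\})\,q_i$. Taking total masses gives
$$v(n)=\pi(\{o\})\sum_{i>n}q(i)-\sum_{i=1}^nq(i)v(n-i).$$
By induction, $w(n)|v(n)|\le1$. Therefore
$$\|P^n(o,\cdot)-\pi\|\le\sum_{i=0}^n|v(n-i)|\,q(i)+\sum_{i>n}q(i)\le\frac2{w(n)}.$$
Conditioning on $T$ gives $\|P^n(x,\cdot)-\pi\|\le2\,\mathbb E_xw(T)/w(n)$. Since $\mathbb E_\pi w(T)\le3/2$, the lemma follows. $\square$

## References

1. C. Andrieu, A. Lee, S. Power and A. Q. Wang. Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Ann. Statist.* 50, 2022.
2. C. Andrieu and É. Moulines. On the ergodicity properties of some adaptive MCMC algorithms. *Ann. Appl. Probab.* 16, 2006.
3. Y. Atchadé and G. Fort. Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli* 16, 2010.
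4. P. H. Baxendale. Renewal theory and computable convergence rates for geometrically ergodic Markov chains. *Ann. Appl. Probab.* 15, 2005.
5. A. Bertazzi and J. Bierkens. Adaptive schemes for piecewise deterministic Monte Carlo algorithms. arXiv:2012.13924.
6. A. Brown and J. S. Rosenthal. Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.
7. C. Chimisov, K. Łatuszyński and G. O. Roberts. Air Markov chain Monte Carlo. arXiv:1801.09309.
8. C. Chimisov, K. Łatuszyński and G. O. Roberts. Adapting the Gibbs sampler. arXiv:1801.09299.
9. B. S. Clarke and A. R. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inform. Theory* 36, 1990.
10. R. V. Craiu, L. Gray, K. Łatuszyński, N. Madras, G. O. Roberts and J. S. Rosenthal. Stability of adversarial Markov chains, with an application to adaptive MCMC algorithms. *Ann. Appl. Probab.* 25, 2015.
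11. Yu. A. Davydov. Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* 13, 1968.
12. C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth. Generalization in adaptive data analysis and holdout reuse. *NeurIPS*, 2015.
13. G. Fort, E. Moulines and P. Priouret. Convergence of adaptive and interacting Markov chain Monte Carlo algorithms. *Ann. Statist.* 39, 2011.
14. W. R. Gilks, G. O. Roberts and S. K. Sahu. Adaptive Markov chain Monte Carlo through regeneration. *J. Amer. Statist. Assoc.* 93, 1998.
15. S. Goldstein. Maximal coupling. *Z. Wahrsch. Verw. Gebiete* 46, 1979.
16. H. Haario, E. Saksman and J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli* 7, 2001.
17. P. Hall and C. C. Heyde. *Martingale Limit Theory and Its Application.* Academic Press, 1980.
18. J. Hofstadler, K. Łatuszyński, G. O. Roberts and D. Rudolf. Almost sure convergence rates of adaptive increasingly rare Markov chain Monte Carlo. *Stochastic Process. Appl.* 196, 104905, 2026.
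19. J. Hofstadler and D. Rudolf. Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018.
20. P. Laitinen and M. Vihola. An invitation to adaptive Markov chain Monte Carlo convergence theory. arXiv:2408.14903.
21. K. Łatuszyński, G. O. Roberts and J. S. Rosenthal. Adaptive Gibbs samplers and related MCMC methods. *Ann. Appl. Probab.* 23, 2013.
22. S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
23. J. Rissanen. Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30, 1984.
24. G. O. Roberts and J. S. Rosenthal. Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *J. Appl. Probab.* 44, 2007.
25. M. Röckner and F.-Y. Wang. Weak Poincaré inequalities and $L^2$-convergence rates of Markov semigroups. *J. Funct. Anal.* 185, 2001.
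26. T. Sagawa and M. Ueda. Generalized Jarzynski equality under nonequilibrium feedback control. *Phys. Rev. Lett.* 104, 2010.
27. D. Sejdinovic, H. Strathmann, M. L. Garcia, C. Andrieu and A. Gretton. Kernel adaptive Metropolis–Hastings. *ICML*, 2014.
28. W. B. Wu and M. Woodroofe. Martingale approximations for sums of stationary processes. *Ann. Probab.* 32, 2004.
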